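# Model Reprogramming Beyond the Input Dimension: Two-Sided Neural Tangent Kernel Bounds for Arbitrary Source Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Reprogramming (MR) adapts a frozen source model to a new task by training an input transformation layer and an output mapping. Chung et al. (2025) relate its success to the smallest eigenvalue of the target Neural Tangent Kernel (NTK). For a fully connected input layer, their lower bound is zero once the number of target samples exceeds the input dimension. We prove bounds that can remain positive for sample sizes of the order of the number of trainable parameters. For an arbitrary source model and sub-Gaussian target directions, the regularized NTK dominates $1-\varepsilon$ times a block-diagonal matrix built from the source Jacobian. The same construction gives an upper bound on the spectrum, and the dependence on the sample size is optimal in order. For smooth source models, we identify the smallest eigenvalue to leading order and bound it below by the advantage of the source model over affine predictors on its own task. A further, distribution-free bound covers visual prompts.

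## 1. Introduction

Large pre-trained models are expensive to build, so there is good reason to reuse them. Model Reprogramming (Elsayed et al., 2019; Chen, 2024) does this without changing their weights. It transforms each target input into a source input and converts the source output into a target prediction. In experiments, better source models tend to give better reprogrammed models.

Chung et al. (2025) explain this observation through the NTK. They bound the empirical target risk using the smallest eigenvalue of the target kernel matrix. Their main result (Theorem 2 and Corollary 1 there) bounds this eigenvalue by a product of factors describing the source model and the input layer.

That result has two limitations. (1) One factor is the smallest eigenvalue of the NTK of the input layer alone. It vanishes for a fully connected layer with more samples than input coordinates, and for a visual prompt with two samples. (2) The link to source performance uses assumptions whose validity the authors leave open. In this paper, we address both by using the variation of the source Jacobian from one target input to another, which a product of smallest eigenvalues discards.

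Our contributions are the following. (1) We prove a lower bound on the whole target kernel matrix that needs no kernel form, smoothness, or randomness of the source model (Theorem 1). (2) We prove a corresponding upper bound, and show that the dependence on the sample size cannot be improved (Theorem 2 and Proposition 2). (3) For smooth source models, we determine the smallest eigenvalue and relate it directly to the source risk (Theorem 3). (4) We give a bound for every input layer and every target distribution (Theorem 4).

## 2. Preliminaries and Related Works

**Model Reprogramming.** The target model is $f_T=b\circ f_S\circ a$. The source model $f_S:\mathbb R^{d_S}\to\mathbb R^{c_S}$ is frozen, the input layer $a:\mathbb R^{d_T}\to\mathbb R^{d_S}$ has parameters $\theta_A$, and $b\in\mathbb R^{c\times c_S}$. The target sample $(x_i,y_i)_{i\le N}$ is i.i.d., with $N\ge2$. We put $n=cN$.

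All kernels are evaluated at parameters independent of the target sample, for example at initialization. We assume that $G(x)=b\nabla f_S(a(x))\in\mathbb R^{c\times d_S}$ exists almost surely.

Yang et al. (2021) bound the target risk by the source risk and a Wasserstein distance. Englert and Lazić (2022) analyze the reprogramming of two-layer ReLU networks. Ye et al. (2026) study the estimation and approximation errors of the reprogrammed hypothesis class. These results do not concern the target NTK.

**Neural Tangent Kernel.** The NTK (Jacot et al., 2018) of $f_T$ on the sample is the $n\times n$ matrix $\Theta=\Theta^A+\Theta^B$ with $c\times c$ blocks

$$
\Theta^A_{ij}=G(x_i)\hat\Theta_A(x_i,x_j)G(x_j)^\top,\qquad
\Theta^B_{ij}=\langle f_S(a(x_i)),f_S(a(x_j))\rangle I_c .
$$

Here $\hat\Theta_A(x,x')=\nabla_{\theta_A}a(x)\nabla_{\theta_A}a(x')^\top$. We take no infinite-width limit.

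The smallest NTK eigenvalue has been bounded near the parameter count for two-layer networks (Soltanolkotabi et al., 2019; Montanari and Zhong, 2022). The closest result for deep networks is that of Bombari et al. (2022). It assumes Gaussian weights, smooth activations, Lipschitz-concentrated data, and a parameter count much larger than $N\log^8N$. These results depend on a specified architecture with random or well-conditioned weights, which a pre-trained model need not have.

**Kernel Source Models.** Chung et al. take $f_S(\cdot)^\top=k(\cdot,X_S)(K_S+\sigma_SI)^{-1}Y_S$, where $(X_S,Y_S)$ consists of $N_S$ source samples, $K_S=k(X_S,X_S)$, and $k$ has feature map $\Phi$. They prove

$$
\lambda_{\min}(\Theta^A)\ge
\lambda_{\min}(\Theta_S^b)\cdot
\min_i\lambda_{\min}\big(\nabla\Phi(a(x_i))\nabla\Phi(a(x_i))^\top\big)\cdot
\lambda_{\min}\big([\hat\Theta_A(x_i,x_j)]_{ij}\big),\tag{1}
$$

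where $\Theta_S^b=bY_S^\top K_S(K_S+\sigma_SI)^{-2}Y_Sb^\top$.

For a fully connected layer $a(x)=Wx$, we have $\hat\Theta_A(x,x')=\langle x,x'\rangle I$. The right side of (1) is therefore zero when $N>d_T$. Their lower bound for $\Theta^B$ contains the factor $\lambda_{\min}(Y_SY_S^\top)$, which is zero when $N_S>c_S$.

## 3. Theoretical Framework

Until Section 4.4, let $a(x)=Wx$ and suppose $x\ne0$ almost surely. Define

$$
\bar x=x/|x|,\qquad J(x)=|x|\,G(x),\qquad \Gamma=\mathbb E[J(x)^\top J(x)],
$$

and assume that $\Gamma$ is finite. Writing $J_i=J(x_i)$, we have

$$
\Theta^A_{ij}=\langle\bar x_i,\bar x_j\rangle\,J_iJ_j^\top .\tag{2}
$$

The two factors in (2) are dependent, since $J_i$ may be any function of $x_i$.

**Definition 1 (Discounted Jacobian kernel).** For $r,\sigma>0$, let $\Lambda_r$ be the least positive definite solution of

$$
\Lambda=\mathcal F_r(\Lambda):=I+r\,\mathbb E\big[J^\top(\sigma I+J\Lambda^{-1}J^\top)^{-1}J\big].\tag{3}
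$$

Set $D_r(x)=\sigma I+J(x)\Lambda_r^{-1}J(x)^\top$ and $\mathbf D_r=\operatorname{diag}(D_r(x_1),\dots,D_r(x_N))$.

Equation (3) is a regularized version of the scatter equation of Tyler (1987), which also underlies the transform of Forster (2002).

**Proposition 1.** *The matrix $\Lambda_r$ exists, and $\Lambda_r\preceq\Lambda'$ whenever $\Lambda'\succ0$ and $\mathcal F_r(\Lambda')\preceq\Lambda'$. Moreover,*

$$
I\preceq\Lambda_r\preceq I+r\Gamma/\sigma,\qquad \operatorname{tr}(I-\Lambda_r^{-1})\le rc .
$$

The proof is in Appendix A.2. Thus $D_r(x)$ measures what remains of the source Jacobian after directions of total weight at most $rc$ have been discounted.

### 3.1. Empirical Risk of MR

As in Chung et al., we model the trained target predictor by NTK ridge regression. With the labels stacked in $Y\in\mathbb R^n$, its empirical risk is

$$
\mathcal L_{\rm ER}=\frac{\sigma^2}{N}\big|(\Theta+\sigma I)^{-1}Y\big|^2
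\le\frac\sigma N\,Y^\top(\Theta+\sigma I)^{-1}Y.\tag{4}
$$

**Summary and Remark.** If we know only that $\lambda_{\min}(\Theta)\ge0$, then (4) gives the risk of the zero predictor. A block-diagonal lower bound on $\Theta+\sigma I$ instead gives a separate contribution for each sample. The next section provides such a bound.

## 4. Relation between the Target NTK and the Source Model

### 4.1. NTK Induced by Input Transformation Layer

**Assumption 1.** For some $d>0$ and all $v\in\mathbb R^{d_T}$, we have $\mathbb E\cosh\langle v,\bar x\rangle\le e^{|v|^2/(2d)}$.

Standard Gaussian inputs, and uniform inputs on a centered sphere or on $\{\pm1\}^{d_T}$, satisfy this with $d=d_T$.

**Theorem 1 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2]$ and $\sigma>0$. Suppose Assumption 1 holds with*

$$
d\ge C\varepsilon^{-2}c\,\log^4\frac{n}{\varepsilon\delta}.\tag{5}
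$$

*Put*

$$
\ell=1+\frac{\log n}{\log d},\qquad r_+=C\varepsilon^{-3}\,\ell\,\frac Nd .
$$

*Then for every source model, with probability at least $1-\delta$,*

$$
\Theta+\sigma I\ \succeq\ \Theta^A+\sigma I\ \succeq\ (1-\varepsilon)\,\mathbf D_{r_+}.\tag{6}
$$

*The second inequality holds for the matrix (2) formed from any i.i.d. pairs $(J_i,\bar x_i)$ with these properties, whatever the dependence within a pair.*

The proof is in Appendix A.4. When $n$ is polynomial in $d$, the factor $\ell$ is bounded. There is then no logarithmic loss in either the eigenvalues or the sample size.

**Corollary 1.** *Under the hypotheses of Theorem 1, each of the following holds with probability at least $1-\delta$.*

*(a) For all labels,*

$$
\mathcal L_{\rm ER}\le\frac{\sigma}{(1-\varepsilon)N}\sum_{i=1}^N y_i^\top D_{r_+}(x_i)^{-1}y_i .
$$

*(b) For any fixed orthogonal projection $M$ on $\mathbb R^{d_S}$,*

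$$
\lambda_{\min}(\Theta^A)\ge(1-2\varepsilon)\min_i\lambda_{\min}(J_iMJ_i^\top)-r_+\|M\Gamma M\| .
$$

The proof is in Appendix A.5. As an illustration, suppose $JMJ^\top\succeq I$ almost surely and $\|M\Gamma M\|\le\kappa c/d_S$. Taking $\varepsilon=1/4$ gives $\lambda_{\min}(\Theta)\ge1/4$ whenever

$$
n\le \frac{d\,d_S}{256\,C\kappa\ell}.
$$

For $d=d_T$ and bounded $\kappa\ell$, this is a constant fraction of the $d_Sd_T$ parameters of the layer. The matrix $\Theta^A$ is always singular for $n>d_Sd_T$.

### 4.2. NTK of the Target Model

The same matrices bound the spectrum from above, even when the output mapping is trained. We list eigenvalues in **increasing** order.

**Theorem 2 (Upper bound).** *Let $\varepsilon\in(0,1/2]$ and $N\ge4c_S/\varepsilon$. Put $r_-=\varepsilon N/(8d_T)$ and $h=\lceil\varepsilon n\rceil$. For every sample and every $1\le k\le n-h+1$,*

$$
\lambda_k(\Theta+\sigma I)\le\frac{4(k+h-1)}{h}\,\lambda_{k+h-1}(\mathbf D_{r_-}).
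$$

The proof is in Appendix A.6. Together, Theorems 1 and 2 give

$$
(1-\varepsilon)\,\lambda_k(\mathbf D_{r_+})\ \le\ \lambda_k(\Theta+\sigma I)\ \le\ \frac4\varepsilon\,\lambda_{k+h-1}(\mathbf D_{r_-}).
$$

Suppose $\varepsilon$ is fixed, $d\asymp d_T$, and $n$ is polynomial in $d$. Then both $r_+$ and $r_-$ have order $N/d_T$. The two sides differ by constant factors in the value and in $r$, and by an index shift of less than $\varepsilon n$.

The factor $\ell$ in Theorem 1 is necessary.

**Proposition 2.** *Let $d\ge2$ and $1\le p\le d$ be integers, let $N=\binom{d+p}{p+1}+1$, and let $x$ be uniform on the unit sphere of $\mathbb R^d$. There are a scalar polynomial source model and a fully connected layer for which $\Theta$ is singular on every sample, although*

$$
D_r(x)\ge\sigma+\tfrac12\qquad\text{for all }r\le \frac{\ell N}{12d}.
$$

The proof is in Appendix A.7. For such $r$, the inequality $\Theta+\sigma I\succeq\frac12\mathbf D_r$ fails whenever $\sigma<1/2$. These examples satisfy (5) for fixed $\varepsilon,\delta$, large $d$, and $p\le d^{1/5}$. They include arbitrarily large values of $\ell$.

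### 4.3. From Source Risk to the Smallest Eigenvalue

**Assumption 2.** The target inputs are uniform on the unit sphere of $\mathbb R^d$, where $d=d_T$. The entries of $W$ are independent standard Gaussians. For every unit $u\in\mathbb R^c$, the gradient of $u^\top bf_S$ is $L$-Lipschitz, where $L>0$.

For $z\sim\mathcal N(0,I_{d_S})$, define the least variance of the source gradient,

$$
\nu=\min_{|u|=1}\mathbb E\big|\nabla(u^\top bf_S)(z)-\mathbb E\nabla(u^\top bf_S)(z)\big|^2 .
$$

For a source example $(x_s,y_s)$ with square-integrable label, define the source risk and the best affine risk, both seen through $b$:

$$
R_S=\max_{|u|=1}\mathbb E\big(u^\top b(f_S(x_s)-y_s)\big)^2,\qquad
R_{\rm aff}=\min_{|u|=1}\ \min_{g\text{ affine}}\mathbb E\big(g(x_s)-u^\top by_s\big)^2 .
$$

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1/2]$. Suppose Assumption 2 and (5) hold, and $N\ge(d+c_S)/\varepsilon$. With probability at least $1-5\delta$ over $W$ and the sample,*

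$$
|\lambda_{\min}(\Theta)-\nu|\le C'\varepsilon\nu+\frac{C'L^2}{\varepsilon^3}\left[\Big(1+\frac{d_S}d\Big)\frac{\ell n}{d}+\log\frac N\delta\right],\tag{7}
$$

*where $C'$ is an absolute constant. If $x_s\sim\mathcal N(0,I_{d_S})$, then also*

$$
\nu\ge2\big(\sqrt{R_{\rm aff}}-\sqrt{R_S}\big)_+^2 .\tag{8}
$$

The proof is in Appendix A.8. A lower source risk raises the guarantee (8), however the source model was trained. Assumptions 2 and 3 of Chung et al. are not used.

For example, suppose $c,c_S$ are fixed and $d_S\asymp\nu/L^2\asymp d$. Then $\lambda_{\min}(\Theta)/\nu\to1$ in probability throughout the range $d\ll N\ll d^2$. Bound (1) is zero in this entire range.

### 4.4. NTK Induced by Prompts and General Input Layers

Now let $a$ be any differentiable input layer, and put $\phi(x)=\nabla_{\theta_A}f_T(x)^\top$. For a visual prompt, $\phi(x)$ consists of the rows of $G(x)^\top$ at the prompt pixels. For a subspace $\mathcal E$ of parameter space with orthogonal projection $P_{\mathcal E}$, define

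$$
s_{\mathcal E}(x)=\lambda_{\min}\big(\phi(x)^\top(I-P_{\mathcal E})\phi(x)\big).
$$

**Theorem 4.** *Let the target distribution be arbitrary, $t>0$, and $\delta\in(0,1)$.*

*(a) Suppose $\mathbb P(s_{\mathcal E}(x)<t)\le\delta/(8N)$ for every fixed $\mathcal E$ of dimension at most $2n$. Then with probability at least $1-\delta$,*

$$
\lambda_{\min}(\Theta^A)\ge\frac{t}{3\log(8n/\delta)} .
$$

*(b) If some $\mathcal E$ satisfies $s_{\mathcal E}(x_i)\le t$ for more than $2\dim\mathcal E$ indices $i$, then $\lambda_{\min}(\Theta^A)\le2t$.*

The proof is in Appendix A.9. The usual bound through the trace of the inverse would lose a factor $n$ in (a). We reduce this to a logarithm by viewing the sample as a random half of a larger one, in the spirit of restricted invertibility (Bourgain and Tzafriri, 1987).

**Discussion and Implication of Assumptions.** Assumption 1 is needed only for a linear image of the input. If $\|T\|\le1$, replacing $\langle x_i,x_j\rangle$ by $\langle Tx_i,Tx_j\rangle$ decreases $\Theta^A$ in the positive semidefinite order. Theorem 1 then applies with $\bar x=Tx/|Tx|$ and $J=|Tx|G(x)$. One can therefore project out class means or a bias coordinate. Theorem 1 also covers any input network whose first layer is fully connected, by absorbing the later layers into $f_S$.

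Isotropy cannot replace Assumption 1. Let $x=k^{-1/2}(\cos jt,\sin jt)_{j\le k}$ with $t$ uniform on $[0,2\pi]$, and let $J(x)=x^\top$. Then $\Gamma=I/d_T$, so Proposition 1 with $\Lambda'=2I$ gives $D_r\ge\sigma+1/2$ for $r\le d_T/2$. However, the entries of $x\otimes x$ are trigonometric polynomials of degree at most $2k$, so $\operatorname{rank}\Theta^A\le2d_T+1$.

## 5. Examples

We take $c=c_S=b=1$ and $d_S=d_T=d$, with target inputs and $W$ as in Assumption 2.

**Sharpness of Theorem 3.** Let $x_s$ be standard Gaussian and $y_s=x_s^\top Ax_s$, where $A$ is symmetric with $k$ nonzero eigenvalues, each equal to $\pm k^{-1/2}$. Ridgeless regression with the kernel $(1+\langle z,z'\rangle)^2$ recovers this function almost surely once $N_S\ge\binom{d+2}2$. Then

$$
R_S=0,\qquad R_{\rm aff}=2,\qquad \nu=4,\qquad L^2=4/k,
$$

so (8) is an equality. If $k\gg\log d$ and $d\ll N\ll kd$, Theorem 3 gives $\lambda_{\min}(\Theta)\to4$ in probability.

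On the other hand, all gradients lie in the range of $A$, so $\Theta$ is singular for $N>kd+1$. The term of order $L^2N/d$ in (7) is therefore necessary.

**The source kernel matrix does not suffice.** Take source inputs $e_1,\dots,e_d$ with labels $y_s=\pm1$. The kernels $\langle z,z'\rangle$ and $\langle z,z'\rangle^2$ give the same $K_S=I$ and the same $\Theta_S^b$.

The first produces a linear source model, so $\Theta$ is singular for $N>d+1$. The second produces $f_S(z)=(1+\sigma_S)^{-1}\sum_sy_sz_s^2$, and Theorem 3 gives

$$
\lambda_{\min}(\Theta)=(1+o_{\mathbb P}(1))\,\frac{4d}{(1+\sigma_S)^2}\qquad\text{for }d\ll N\ll d^2 .
$$

In this range, the smallest eigenvalue cannot be inferred from $K_S$ and $Y_S$ alone.

## 6. Conclusion

The spectrum of the reprogramming NTK is governed by the source Jacobian after about $cN/d_T$ directions have been discounted. This description applies to arbitrary source models and extends to sample sizes of the order of the parameter count. For smooth source models, it also connects the source risk to the smallest target eigenvalue.

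As in Chung et al., the risk bounds concern the NTK predictor. We do not analyze nonlinear training, and we have not optimized the absolute constants.

## Impact Statement

This work is theoretical. Its bounds may help in assessing whether a frozen model can be repurposed, including in ways its owner did not intend.

## A. Appendix

### A.1. Notation Table

| Notation | Description |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean norm, operator norm |
| $\preceq$ | positive semidefinite order |
| $[A_{ij}]$ | block matrix with blocks $A_{ij}$ |
| $\operatorname{tr}_2A$ | partial trace $\sum_k(I\otimes e_k^\top)A(I\otimes e_k)$, which preserves $\preceq$ |
| $\xi$ | standard Gaussian vector |
| $Z(x)$ | $\sum_kx_kZ_k$, for given matrices $Z_k$ and coordinates $x_k$ |
| $O(\cdot)$ | bound up to an absolute constant |

### A.2. Proposition 1 and Its Proof

Inversion reverses $\preceq$, so $\mathcal F_r$ preserves it. Also $I\preceq\mathcal F_r(\Lambda)\preceq I+r\Gamma/\sigma$. The iterates starting from $I$ therefore increase to a limit, which is a fixed point by dominated convergence. By induction, they stay below every $\Lambda'$ with $\mathcal F_r(\Lambda')\preceq\Lambda'$.

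Put $V=\Lambda_r^{-1/2}J^\top D_r^{-1/2}$. Definition 1 gives

$$
V^\top V=I-\sigma D_r^{-1}\preceq I_c,\qquad r\,\mathbb E[VV^\top]=I-\Lambda_r^{-1}\preceq I.\tag{9}
$$

Taking traces proves the last claim. ∎

### A.3. Auxiliary Lemmas and Their Proofs

We use Talagrand's comparison theorem in its tail form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose $\mathbb P(|\langle v,X\rangle|\ge t)\le2e^{-t^2/2}$ for all unit $v$ and all $t>0$. Let $\mathcal T$ be a subset of the unit ball containing $0$. Then, with probability at least $1-2e^{-t^2}$,

$$
\sup_{v\in\mathcal T}\langle v,X\rangle\le C_0\Big(\mathbb E\sup_{v\in\mathcal T}\langle v,\xi\rangle+t\Big),
$$

where $C_0$ is absolute.

Under Assumption 1, this applies to $X=\sqrt d\,\bar x$. If $\sum_kZ_k^\top Z_k\preceq I$, the set $\{(u^\top Z_kv)_k:|u|,|v|\le1\}$ lies in the unit ball. Hence

$$
\mathbb P\Big(\|Z(\bar x)\|>\frac{C_0}{\sqrt d}\big(\mathbb E\|Z(\xi)\|+t\big)\Big)\le2e^{-t^2}.\tag{10}
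$$

The first lemma reduces the logarithm in the noncommutative Khintchine inequality when the two variances are unbalanced. It refines the integration-by-parts proof of that inequality (Tropp, 2018).

**Lemma 1.** *Suppose the $Z_k$ have $m$ columns, $\sum_kZ_k^\top Z_k\preceq I$, and $\sum_kZ_kZ_k^\top\preceq\alpha I$ with $\alpha\ge e$. Then*

$$
\mathbb E\|Z(\xi)\|^2\le9\alpha\Big(1+\frac{\log m}{\log\alpha}\Big).
$$

*Proof.* Write $Z=Z(\xi)$ and $\mu_q=\mathbb E\operatorname{tr}(ZZ^\top)^q$, so that $\mu_1\le m$. Pad the matrices with zeros to make them square. For $q\ge2$, Gaussian integration by parts gives

$$
\mu_q=\mathbb E\sum_k\partial_{\xi_k}\operatorname{tr}\big(Z_kZ^\top(ZZ^\top)^{q-1}\big).
$$

Fix $\xi$ and use the singular vectors of $Z$ as bases, so that $Z=S=\operatorname{diag}(s_i)$. The hypotheses on the $Z_k$ are unchanged. The integrand becomes

$$
\sum_{j=0}^{q-1}\sum_k\operatorname{tr}\big(Z_kS^{2j}Z_k^\top S^{2q-2-2j}\big)
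+\sum_{j=0}^{q-2}\sum_k\operatorname{tr}\big(Z_kS^{2j+1}Z_kS^{2q-3-2j}\big).\tag{11}
$$

Let $T_{il}=\sum_k(Z_k)_{il}^2$ and $p_i=s_i^{2q-2}$. The row sums of $T$ are at most $\alpha$, and its column sums are at most $1$. Hölder's inequality gives

$$
h(\theta):=\sum_{i,l}T_{il}\,p_i^\theta p_l^{1-\theta}\le\alpha^\theta\sum_ip_i\qquad(0\le\theta\le1).
$$

The $j$-th term of the first sum in (11) equals $h(1-j/(q-1))$. That sum is therefore at most

$$
\alpha\sum_{j\ge0}\alpha^{-j/(q-1)}\sum_ip_i\le\alpha\Big(1+\frac{q-1}{\log\alpha}\Big)\sum_ip_i .
$$

By Cauchy–Schwarz, each of the $q-1$ terms of the second sum is at most

$$
\sum_{i,l}\sqrt{T_{il}T_{li}}\;p_i^\theta p_l^{1-\theta}\le\sqrt{h(\theta)h(1-\theta)}\le\sqrt\alpha\sum_ip_i
$$

for some $\theta\in[0,1]$. Since $\sqrt\alpha\le\alpha/\log\alpha$, we obtain $\mu_q\le\alpha(1+2q/\log\alpha)\mu_{q-1}$. Consequently, for all $q\ge1$,

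$$
\mathbb E\|Z\|^2\le\mu_q^{1/q}\le m^{1/q}\alpha(1+2q/\log\alpha).
$$

Take $q=1+\lfloor\log m\rfloor$. ∎

The second lemma is an estimate of random-paving type, as in Bourgain and Tzafriri (1991) and Tropp (2008). We prove the form that we need.

**Lemma 2.** *Let $w_1,\dots,w_N$ be independent random matrices with $c$ columns, such that $\|w_i\|\le1$ and $\sum_i\mathbb Ew_iw_i^\top\preceq\gamma I$. Let $H$ have blocks $w_i^\top w_j$ for $i\ne j$ and zero diagonal blocks. Let $q\ge1$ be an integer and $\eta>0$, with $\rho:=3\sqrt\gamma+4q\eta\le1$. Suppose*

$$
\mathbb P(\|w_i^\top w_j\|>\eta)\le\beta:=(\rho/N)^{2q+2}\qquad(i\ne j).
$$

*Then $\mathbb P(\|H\|>2\rho)\le33n2^{-q}$.*

*Proof.* Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm of random vectors, and $\|F\|_\infty=\operatorname{ess\,sup}|F|$. Let $\mathbb E_i$ integrate out $w_i$, and let $\Delta_i=1-\mathbb E_i$. These are commuting orthogonal projections on $L^2$.

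Say that $F$ has degree at most $k$ if it is a sum of bounded functions, each depending on at most $k$ of the $w_i$. Its orthogonal Hoeffding components $\prod_{i\in S}\Delta_i\prod_{i\notin S}\mathbb E_iF$ then vanish for $|S|>k$. Hence

$$
\sum_j\|\Delta_jF\|_2^2\le k\|F\|_2^2 .\tag{12}
$$

Let $F=(F_1,\dots,F_N)$ take values in $(\mathbb R^c)^N$ and have degree at most $2q$. Put

$$
U_i=w_iF_i,\qquad A=\sum_i\mathbb E_iU_i,\qquad B=\sum_i\Delta_iU_i,\qquad X=\sum_{i\ne j}(\Delta_iU_i,\Delta_jU_j).
$$

Then $\|B\|_2^2\le\|F\|_2^2+|X|$. Expanding $(F,HF)=\|A+B\|_2^2-\sum_i\|U_i\|_2^2$ gives

$$
(F,HF)=\|A\|_2^2-\sum_i\|\mathbb E_iU_i\|_2^2+2(A,B)+X.\tag{13}
$$

Since $\mathbb E_iA$ is independent of $w_i$, Jensen's inequality gives

$$
\sum_i\|w_i^\top\mathbb E_iA\|_2^2\le\sum_i\mathbb E\big[A^\top(\mathbb Ew_iw_i^\top)A\big]\le\gamma\|A\|_2^2 .
$$

Together with $\|A\|_2^2=\sum_i(w_i^\top\mathbb E_iA,F_i)$, this yields $\|A\|_2\le\sqrt\gamma\|F\|_2$. The same argument for a single component gives $\|\mathbb E_iU_i\|_2\le\sqrt\gamma\|F_i\|_2$. Thus (13) implies

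$$
|(F,HF)|\le\gamma\|F\|_2^2+\sqrt\gamma\big(\|F\|_2^2+\|B\|_2^2\big)+|X|\le3\sqrt\gamma\|F\|_2^2+2|X| .
$$

For $i\ne j$, commutativity of the projections gives

$$
(\Delta_iU_i,\Delta_jU_j)=(\Delta_jU_i,\Delta_iU_j)=\mathbb E\big[(\Delta_jF_i)^\top w_i^\top w_j\,\Delta_iF_j\big].
$$

Split this expectation according to whether $\|w_i^\top w_j\|\le\eta$. By (12), $|X|\le2q\eta\|F\|_2^2+4N^2\beta\|F\|_\infty^2$. Therefore

$$
|(F,HF)|\le\rho\|F\|_2^2+8N^2\beta\|F\|_\infty^2 .\tag{14}
$$

Fix a standard basis vector $e$ and $0\le k<q$. Put $F=H^ke$ and $F'=HF/\rho$. Both have degree at most $q+1\le2q$. Since $\|H\|\le N$, we have $\|F\pm F'\|_\infty\le2N^{k+1}/\rho$. Applying (14) to $F+F'$ and $F-F'$ gives

$$
4\rho\|F'\|_2^2=4(F',HF)\le2\rho\big(\|F\|_2^2+\|F'\|_2^2\big)+64\beta N^{2k+4}/\rho^2 .
$$

For $m_k=\|H^ke\|_2^2/\rho^{2k}$, this implies

$$
m_{k+1}\le m_k+32\beta N^{2k+4}/\rho^{2k+3}\le m_k+32 .
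$$

Summing over $e$ gives $\mathbb E\operatorname{tr}H^{2q}\le33qn\rho^{2q}$. Markov's inequality and $q\le2^q$ finish the proof. ∎

### A.4. Theorem 1 and Its Proof

Since $\Theta^B\succeq0$, only the second inequality in (6) needs proof. Write $r=r_+$ and drop it from subscripts. Put

$$
\gamma=(\varepsilon/24)^2,\qquad\omega=\log\frac n{\varepsilon\delta},
$$

and note that $\ell\le2\omega$.

**Step 1: Normalization.** Define $V_i$ as in (9), and let

$$
\psi_i=V_i\otimes\bar x_i=(I\otimes\bar x_i)V_i,\qquad\Sigma=N\,\mathbb E\psi_1\psi_1^\top .
$$

By (9), $\|\psi_i\|\le1$, $\operatorname{tr}\Sigma\le n$, and $\operatorname{tr}_2\Sigma\preceq(N/r)I$.

Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $\gamma$. This projection is deterministic. Since $P\preceq\Sigma/\gamma$,

$$
\operatorname{rank}P\le n/\gamma,\qquad\operatorname{tr}_2P\preceq\frac N{r\gamma}I.\tag{15}
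$$

Set $w_i=(I-P)\psi_i$. These matrices are independent, with $\|w_i\|\le1$ and $\sum_i\mathbb Ew_iw_i^\top\preceq\gamma I$. Define $H$ as in Lemma 2.

The matrix $\Theta^A$ is the Gram matrix of the blocks $J_i^\top\otimes\bar x_i$. Both $\Lambda^{-1/2}\otimes I$ and $I-P$ are contractions, so

$$
\mathbf D^{-1/2}\Theta^A\mathbf D^{-1/2}\succeq[\psi_i^\top\psi_j]\succeq[w_i^\top w_j].
$$

By (9), $w_i^\top w_i+\sigma D(x_i)^{-1}=I-\psi_i^\top P\psi_i$. Hence

$$
\mathbf D^{-1/2}(\Theta^A+\sigma I)\mathbf D^{-1/2}\succeq\Big(1-\max_i\|P\psi_i\|^2-\|H\|\Big)I.\tag{16}
$$

**Step 2: The projection removes little of each sample.** We may assume $P\ne0$. Write $P=UU^\top$ with $U^\top U=I$, and put $Z_k=(I\otimes e_k^\top)U$. Then

$$
\sum_kZ_k^\top Z_k=I,\qquad\sum_kZ_kZ_k^\top=\operatorname{tr}_2P,\qquad
\|P\psi_i\|=\|Z(\bar x_i)^\top V_i\|\le\|Z(\bar x_i)\| .
$$

The last bound does not involve $V_i$. This is why the dependence between $J_i$ and $\bar x_i$ can be arbitrary.

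Let $\alpha=\varepsilon d/(C_1\ell)$, where $C_1=216C_0^2$. If $C$ is large enough, then (5), (15), and the definition of $r$ give

$$
\operatorname{tr}_2P\preceq\alpha I,\qquad\alpha\ge\sqrt d\ge e,\qquad\operatorname{rank}P\le nd .
$$

Lemma 1 yields $\mathbb E\|Z(\xi)\|^2\le9\alpha(1+2\ell)\le27\varepsilon d/C_1$. Apply (10) with $t^2=\log(4N/\delta)$ and take a union bound. With probability at least $1-\delta/2$,

$$
\max_i\|P\psi_i\|^2\le2C_0^2\Big(\frac{27\varepsilon}{C_1}+\frac{\log(4N/\delta)}d\Big)\le\frac\varepsilon2 .
$$

**Step 3: The remaining blocks are nearly orthogonal.** Choose

$$
q=\lceil\log_2(66n/\delta)\rceil=O(\omega),\qquad\eta=\frac{\varepsilon}{32q}.
$$

In Lemma 2, we then have $\rho=\varepsilon/4$ and $\log(2/\beta)=O(\omega^2)$. For $i\ne j$,

$$
\|w_i^\top w_j\|=\|\psi_i^\top w_j\|\le\|(I\otimes\bar x_i^\top)w_j\| .
$$

Condition on $w_j$, and now take $Z_k=(I\otimes e_k^\top)w_j$. Then $\sum_kZ_k^\top Z_k=w_j^\top w_j\preceq I_c$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\|Z(\xi)\|\le\sqrt c$. By (10), with probability at least $1-\beta$,

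$$
\|w_i^\top w_j\|=O\big((\sqrt c+\omega)/\sqrt d\big).
$$

By (5), this is at most $\eta$ when $C$ is large enough. Lemma 2 gives $\|H\|\le\varepsilon/2$ with probability at least $1-\delta/2$.

Substituting Steps 2 and 3 into (16) proves the theorem. ∎

### A.5. Corollary 1 and Its Proof

For (a), invert (6) and use (4).

For (b), replace $J$ by $JM$, which can only decrease $\Theta^A$. If $M\Gamma M=0$, then $JM=0$ almost surely and the claim is trivial. Otherwise, apply Theorem 1 to $JM$ with $\sigma=r_+\|M\Gamma M\|/\varepsilon$. Proposition 1 gives $\Lambda_{r_+}\preceq(1+\varepsilon)I$, so

$$
\Theta^A\succeq\frac{1-\varepsilon}{1+\varepsilon}\operatorname{diag}(J_iMJ_i^\top)-\varepsilon\sigma I .
$$

Finally, $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. ∎

### A.6. Theorem 2 and Its Proof

Write $r=r_-$. Let $\Pi$ project onto the eigenvectors of $\Lambda_r$ with eigenvalue greater than $2$. Then $I-\Pi\preceq2\Lambda_r^{-1}$, and Proposition 1 gives $\operatorname{rank}\Pi\le2rc$. The matrix

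$$
R=\Theta^B+\big[\langle\bar x_i,\bar x_j\rangle J_i\Pi J_j^\top\big]
$$

therefore has rank at most $cc_S+2rcd_T\le h/2$. The matrix $\Theta'=\Theta+\sigma I-R$ is positive semidefinite, and its $i$-th diagonal block is at most $2D_r(x_i)$.

Let $m=k+h-1$. Choose orthonormal eigenvectors for the $m$ smallest eigenvalues of $\mathbf D_r$, each supported on one block, and let $\mathcal S$ be their span. The compression of $\Theta'$ to $\mathcal S$ has trace at most $2m\lambda_m(\mathbf D_r)$.

The same trace bound holds on $\mathcal S\cap\ker R$, where $\Theta'$ agrees with $\Theta+\sigma I$. This subspace has dimension at least $k-1+h/2$. The $k$-th smallest eigenvalue of the compression to it is therefore at most $2m\lambda_m(\mathbf D_r)/(h/2)$. Cauchy interlacing completes the proof. ∎

### A.7. Proposition 2 and Its Proof

The homogeneous polynomials of degree $p$ form a space of dimension $m=\binom{d+p-1}p$. Let $\sqrt m\,\varphi$ list an orthonormal basis of this space for the uniform measure on the sphere. Then $\mathbb E\varphi\varphi^\top=I/m$. The function $|\varphi|^2$ does not depend on the basis, so it is rotation invariant and equals $1$ on the sphere.

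Take $f_S(z,z')=\langle\varphi(z),z'\rangle$ on $\mathbb R^{d+m}$, with $Wx=(x,0)$ and $b=1$. Then $\Theta^B=0$ and $J(x)=(0,\varphi(x)^\top)$. The entries of $J(x)^\top\otimes x$ are homogeneous polynomials of degree $p+1$, so

$$
\operatorname{rank}\Theta\le\binom{d+p}{p+1}<N .
$$

For $r\le m/2$, we have $\mathcal F_r(2I)=I+r\Gamma/(\sigma+1/2)\preceq2I$. Proposition 1 then gives $D_r\ge\sigma+1/2$.

Finally, $N\le d^{p+1}$ implies $\ell\le p+2\le\frac32(p+1)$. Therefore

$$
\frac m2=\frac{(p+1)(N-1)}{2(d+p)}\ge\frac{(p+1)N}{8d}\ge\frac{\ell N}{12d}.\qquad∎
$$

### A.8. Theorem 3 and Its Proof

We use the following standard facts. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and it exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. On the unit sphere of $\mathbb R^d$, an $L$-Lipschitz function has variance at most $L^2/(d-1)$.

Let

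$$
\bar J=\mathbb E\,b\nabla f_S(z),\qquad g_u=\nabla(u^\top bf_S)-\bar J^\top u,\qquad\nu(u)=\mathbb E|g_u(z)|^2 .
$$

For unit vectors $u,v$, we have $\mathbb E\langle v,g_u(z)\rangle^2\le L^2$. In particular, $\nu(u)\le L^2d_S$.

Let $M$ project onto the orthogonal complement of the row space of $\bar J$. Then $\operatorname{rank}(I-M)\le c$ and $MJ(x)^\top u=Mg_u(Wx)$. Each $Wx_i$ is standard Gaussian.

**Step 1: The diagonal blocks.** For unit $u$, the function $|Mg_u(z)|$ is $L$-Lipschitz, with second moment in $[\nu(u)-cL^2,\nu(u)]$. Its mean is therefore within $L\sqrt{c+1}$ of $\sqrt{\nu(u)}$.

By concentration, there is $t=O(L\sqrt{c+\log(N/\delta)})$ such that, for each fixed $u\in\mathbb R^c$ and each $i$,

$$
\big|u^\top J_iMJ_i^\top u-\nu(u)\big|\le2t|u|\sqrt{\nu(u)}+t^2|u|^2\le Q(u):=\varepsilon\nu(u)+2t^2|u|^2/\varepsilon
$$

with probability at least $1-\delta9^{-c}/N$.

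The unit sphere of the Euclidean norm $\sqrt Q$ has a $1/4$-net of size at most $9^c$. A quadratic form bounded in absolute value by $1$ on this net is bounded by $2$ on the sphere. Thus, with probability at least $1-\delta$,

$$
\min_i\lambda_{\min}(J_iMJ_i^\top)\ge(1-2\varepsilon)\nu-4t^2/\varepsilon .\tag{17}
$$

**Step 2: The matrix $\Gamma$ given $W$.** The variance bound on the sphere gives

$$
\|M\Gamma M\|\le\frac{cL^2\|W\|^2}{d-1}+m(W)^2,\qquad
m(W)^2:=\sum_{k=1}^c|\mathbb E_xg_{e_k}(Wx)|^2 .
$$

Let $g_{k,j}$ be the degree-$j$ Hermite component of $g_{e_k}$. The component of degree zero vanishes. For independent target inputs $x,x'$ and $j\ge1$, we have $0\le\mathbb E\langle x,x'\rangle^j\le1/d$. Hence

$$
\mathbb E\,m(W)^2=\sum_k\sum_{j\ge1}\mathbb E|g_{k,j}(z)|^2\;\mathbb E\langle x,x'\rangle^j\le cL^2d_S/d .
$$

In the Frobenius norm, $m(W)$ is $L\sqrt{c/d}$-Lipschitz and $\|W\|$ is $1$-Lipschitz. Also $\mathbb E\|W\|\le\sqrt{d_S}+\sqrt d$ and $\log(1/\delta)\le d$. With probability at least $1-2\delta$, it follows that

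$$
\|M\Gamma M\|=O\big(cL^2(1+d_S/d)\big).\tag{18}
$$

Apply Corollary 1(b) conditionally on $W$. Substituting (17) and (18), and using $c\le n/d$, proves the lower half of (7) with probability at least $1-4\delta$.

**Step 3: The upper half.** Let the unit vector $u$ attain $\nu$. Consider the vectors $v\in\mathbb R^N$ with

$$
\sum_iv_ix_i=0,\qquad\sum_iv_if_S(Wx_i)=0 .
$$

They form a subspace of dimension at least $N-d-c_S\ge(1-\varepsilon)N$. On this subspace,

$$
(v\otimes u)^\top\Theta(v\otimes u)=\Big|\sum_iv_i\,g_u(Wx_i)\otimes x_i\Big|^2 .
$$

The positive semidefinite form on the right has trace $\sum_i|g_u(Wx_i)|^2$ on $\mathbb R^N$. By concentration, with probability at least $1-\delta$,

$$
\lambda_{\min}(\Theta)\le\frac{\max_i|g_u(Wx_i)|^2}{1-\varepsilon}\le\frac{\big(\sqrt\nu+L\sqrt{2\log(N/\delta)}\big)^2}{1-\varepsilon}.
$$

This completes the proof of (7).

**Step 4: The source risk.** For unit $u$, write the Hermite expansion $u^\top bf_S=\sum_jF_j$. Then

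$$
\nu(u)=\sum_{j\ge2}j\,\mathbb EF_j^2\ge2\min_{g\text{ affine}}\mathbb E\big(u^\top bf_S(z)-g(z)\big)^2 .
$$

If $x_s$ is standard Gaussian, the triangle inequality in $L^2$ bounds this minimum below by $(\sqrt{R_{\rm aff}}-\sqrt{R_S})_+^2$. This proves (8). ∎

### A.9. Theorem 4 and Its Proof

**Part (a).** Draw $2N$ independent inputs, put $\phi_i=\phi(x_i)$, and let $K=[\phi_i^\top\phi_j]$. Let $\mathcal E_i$ be the span of the columns of all $\phi_j$ with $j\ne i$. It is independent of $x_i$ and has dimension at most $2n$. With probability at least $1-\delta/4$, we therefore have $s_{\mathcal E_i}(x_i)\ge t$ for all $i$.

On this event, $K$ is invertible, and the Schur complement formula gives

$$
(K^{-1})_{ii}=\big(\phi_i^\top(I-P_{\mathcal E_i})\phi_i\big)^{-1}\preceq I/t .
$$

Write $K^{-1/2}=[\Psi_1,\dots,\Psi_{2N}]$ in blocks of $c$ columns. The matrices $A_i=t\Psi_i\Psi_i^\top$ satisfy $0\preceq A_i\preceq I$.

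Choose $S\subseteq\{1,\dots,2N\}$ by fair coin flips independent of the data. Set $\zeta_i=\log(3/2)$ for $i\in S$ and $\zeta_i=-\log2$ otherwise. The convex function $s\mapsto\mathbb Ee^{\zeta_is}$ equals $1$ at $s=0$ and at $s=1$. Hence $\mathbb E_\zeta e^{\zeta_iA_i}\preceq I$.

For independent symmetric random matrices $X_i$, Tropp (2012, Lemma 3.4) states that

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).
$$

For $X_i=\zeta_iA_i$, with the data fixed, the right side is at most $2n$. By Markov's inequality, with probability at least $1-\delta/4$,

$$
\sum_i\zeta_iA_i\preceq\log(8n/\delta)\,I .
$$

Test this inequality on $K^{1/2}u$, where $u$ is supported on the blocks in $S$. Since $\Psi_i^\top K^{1/2}u=u_i$, we obtain

$$
t\log(3/2)\,|u|^2\le\log(8n/\delta)\,u^\top Ku .
$$

The total failure probability is at most $\delta/2$. Since $\mathbb P(|S|\ge N)\ge1/2$, it is at most $\delta$ conditionally on $|S|\ge N$. Under this conditioning, the first $N$ indices of $S$ select an i.i.d. sample, whose matrix $\Theta^A$ is the corresponding principal submatrix of $K$. Since $\log(3/2)>1/3$, part (a) follows.

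**Part (b).** For each of the $m>2\dim\mathcal E$ given indices, choose a unit vector $u_i$ with $|(I-P_{\mathcal E})\phi_iu_i|^2\le t$. The vectors $v\in\mathbb R^m$ with $\sum_iv_iP_{\mathcal E}\phi_iu_i=0$ form a subspace of dimension at least $m/2$.

On this subspace, the form $|\sum_iv_i\phi_iu_i|^2$ equals $|\sum_iv_i(I-P_{\mathcal E})\phi_iu_i|^2$, so its trace is at most $mt$. Some unit vector $v$ therefore gives a value at most $2t$, and $\lambda_{\min}(\Theta^A)\le2t$. ∎
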